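# Tests of exogeneity beyond the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crommen, Florens and Van Keilegom (2025) test the exogeneity of a treatment $Z$ in the censored duration model $T=\varphi(X,Z,U)$ by checking whether the conditional rank of $T$ is independent of the covariates $X$ and an instrument $W$. When follow-up is finite, ranks are observed only up to a horizon that depends on the treatment, and their theory stops at the shortest horizon. We determine what exogeneity implies past this point. All its testable implications consist of a pointwise inequality and a finite list of optimal transport inequalities, none of which can be dropped. Fréchet bounds can replace this list exactly when the instrument is binary or the treatment has at most three levels. Extending the existing Kolmogorov–Smirnov statistic to all ranks does not work: the test can then reject an exogenous treatment, or miss an endogenous one, with probability tending to one. We propose instead a linear program that minimizes over the unobserved ranks. Under a positivity condition, this test is asymptotically exact, loses no power relative to its trimmed version, and can detect every refutable alternative. We also improve the known $o_p(n^{-1/2})$ bound on the pooled distribution of the estimated ranks to a deterministic inequality of order $1/n$.

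## 1 Introduction

Suppose that a duration is generated by
$$T=\varphi(X,Z,U),\tag{1}$$
where $\varphi$ is strictly increasing in $U$, and $U$ is uniform on $[0,1]$ and independent of $(X,W)$. This is the instrumental variable model of Chernozhukov and Hansen (2005) under rank invariance. The covariates $X$, the instrument $W$ and the treatment $Z$ are categorical. Along with them we observe $Y=\min\{T,C\}$ and $\Delta=1(T\le C)$, where $C$ is a censoring time.

Building on Fève et al. (2018), Crommen, Florens and Van Keilegom (2025), henceforth CFV, test
$$H_0:\ V_T\perp\!\!\!\perp(X,W),\qquad V_T=F_{T\mid X,Z}(T\mid X,Z).$$
If model (1) is identified, $H_0$ is equivalent to $Z\perp\!\!\!\perp U\mid X$. Their statistics estimate
$$D(v,x,w)=\mathbb P(V_T\le v\mid X=x,W=w)-v$$
on an interval $[0,1-\gamma]$ of ranks that are observable in every cell.

Most studies, including the job training experiment analyzed by CFV, have a finite follow-up. If 80% of the untreated and 90% of the treated spells end before it does, ranks are seen up to $0.8$ in one group and up to $0.9$ in the other. Beyond $0.8$ the function $D$ is not identified. Can the remaining observations still refute exogeneity, and how should they be used?

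They can, because $H_0$ prescribes all three two-way margins of $(V_T,W,Z)$ given $X$. At each rank, the censored individuals must fill exactly the places left open by the others. Theorem 1 says when this is possible, and Theorem 2 shows that its list of inequalities is minimal. Theorem 3 provides a test, with a bootstrap that is valid under $H_0$ itself. The bootstraps of CFV impose the stronger hypothesis $V_T\perp\!\!\!\perp(X,W,Z)$.

The closest earlier work on ranks beyond the shortest horizon is Beyhum et al. (2022). They obtain an outer set for $\varphi$, show that it is not sharp, and do not consider exogeneity. Sharp testable implications have been derived for instrument validity, for example by Kitagawa (2015) and Kédagni and Mourifié (2020). We know of none for the present problem.

Our tools have several sources. Averaged Fréchet bounds go back to Duncan and Davis (1953), and the case of a binary instrument resembles the feasibility theorem of Border (1991). Support functions and optimal transport describe identified sets by a continuum of inequalities in Beresteanu et al. (2011) and Fan et al. (2025). The reduction to a finite list uses the secondary fan (Gelfand et al., 1994; Billera and Sturmfels, 1992; Sturmfels and Thomas, 1997). The minimality proof uses the idea behind the Cayley trick (Huber et al., 2000). We prove the geometric facts that we need.

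Section 2 derives the testable implications. Section 3 examines the untrimmed statistic and constructs the new one, whose distribution is studied in Section 4. Section 5 concludes, and the Appendix contains the proofs.

## 2 The testable implications

We fix a value $x$ of the covariates and drop it from the notation, so that probabilities are conditional on $X=x$. Let
$$p_{wz}=\mathbb P(W=w,Z=z),\qquad p_w=\sum_zp_{wz},\qquad q_z=\sum_wp_{wz},\qquad F_z(t)=\mathbb P(T\le t\mid Z=z).$$
The following assumptions are made for every $x$.

**(A1)** $X$ has finite support. $W$ and $Z$ take $d_w\ge2$ and $d_z\ge2$ values, all $p_w$ and $q_z$ are positive, $T>0$, and each $F_z$ is continuous.

**(A2)** $C\perp\!\!\!\perp(T,W)\mid X,Z$.

The function $H_{wz}(v)=\mathbb P(V_T\le v,W=w,Z=z)$ satisfies $\sum_wH_{wz}(v)=q_zv$, so it has a derivative $h_{wz}$ almost everywhere. The next assumption is not needed for Theorem 1.

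**(A3)** Each $h_{wz}$ is continuous and strictly positive on $[0,1]$.

Let $e_z\le\infty$ be the upper endpoint of the support of $Y$ given $Z=z$. We call $\tau_z=F_z(e_z)$ the *horizon* of treatment $z$. The data identify $H_{wz}$ on $[0,\tau_z]$.

A law $P$ of $(Y,\Delta,X,W,Z)$ is *compatible* if it is generated by some distribution of $(T,C,X,W,Z)$ that satisfies (A1), (A2) and $H_0$. A *completion* of $H$ from levels $(\sigma_z)$ is a family of nondecreasing functions $\tilde H_{wz}$ on $[0,1]$ such that
$$\tilde H_{wz}=H_{wz}\text{ on }[0,\sigma_z],\qquad\sum_w\tilde H_{wz}(v)=q_zv,\qquad\tilde H_{wz}(1)=p_{wz}.\tag{2}$$
It is *exogenous* if also $\sum_z\tilde H_{wz}(v)=p_wv$ for all $w$ and $v$.

### 2.1 A complete list

Write $d=d_z$ and label the treatments $1,\dots,d$ so that $\tau_d$ is the longest horizon. The mass beyond the horizon in cell $(w,z)$ is $m_{wz}=p_{wz}-H_{wz}(\tau_z)$. Let $m$ be the $d_w\times(d-1)$ matrix of these masses for $z<d$. Put
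$$h^\circ_{wz}(v)=\begin{cases}h_{wz}(v)&v\le\tau_z,\\0&v>\tau_z,\ z<d,\\m_{wd}/(1-\tau_d)&v>\tau_d,\ z=d,\end{cases}$$
and define
$$r_w(v)=p_w-\sum_{z=1}^dh^\circ_{wz}(v),\qquad s_z(v)=q_z1(v>\tau_z)\quad(z<d).$$
Thus $r_w(v)$ is the room left at rank $v$ in instrument group $w$, and $s_z(v)$ is the mass that treatment $z$ has to place there. All these quantities are identified. The vectors $r(v)$ and $s(v)$ have the same total, and $m$ has row sums $\int_0^1r$ and column sums $\int_0^1s$.

For a $d_w\times(d-1)$ matrix $c$, let
$$\Phi_c(r,s)=\max\{\langle c,\pi\rangle:\ \pi\ge0\text{ has row sums }r\text{ and column sums }s\}.$$
A nonnegative matrix is *$c$-optimal* if it attains this maximum for its own margins. Adding an additive matrix $(\xi_w+\zeta_z)$ to $c$ does not affect optimality. We therefore take $c$ in the space $L$ of matrices with zero margins.

Let $\mathcal K(c)$ be the set of $c'\in L$ such that every $c$-optimal matrix is $c'$-optimal. A unit vector $c\in L$ is *rigid* if $\mathcal K(c)=\{\lambda c:\lambda\ge0\}$. The set $\mathcal C$ of rigid matrices is finite and depends only on $(d_w,d_z)$. Its elements correspond to the coarsest nontrivial regular subdivisions of a product of two simplices, and the name follows Herrmann et al. (2014).

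**Theorem 1.** *Let $P$ be generated under (A1) and (A2), and let $0<\alpha<1$. The following are equivalent.*

*(a) $P$ is compatible.*

*(b) For every $x$,*
$$r_w(v)\ge0\quad\text{for all }w\text{ and almost all }v,\tag{3}$$
$$\langle c,m\rangle\le\int_0^1\Phi_c\big(r(v),s(v)\big)\,dv\quad\text{for all }c\in\mathcal C.\tag{4}$$

*(c) No sequence of level $\alpha$ tests of $H_0$ has power tending to one at $P$.*

Below the shortest horizon the $r_w(v)$ sum to zero, so there (3) is the restriction $D=0$ of CFV. The remaining restrictions are additional.

For a binary treatment $\mathcal C$ is empty. All that exogeneity adds to $D=0$ on $[0,\tau_1]$ is then
$$h_{w2}(v)\le p_w\ \text{ on }(\tau_1,\tau_2],\qquad m_{w2}\le(1-\tau_2)p_w.$$
This can fail with a valid instrument. Let $W$ be uniform on $\{1,2\}$, and let $\mathbb P(Z=2\mid U=u,W=w)$ equal $0.9$ for $w=2$ and $a(u)$ for $w=1$. Here $a$ is continuous, takes values in $(0,0.9)$, has mean $0.5$ and equals $0.5$ on $[0,\tau_1]$. Then $D=0$ on $[0,\tau_1]$. If $a$ dips to $0.1$ at an observed rank, however, $h_{22}=0.63>p_2=0.5$ at that rank.

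### 2.2 Minimality

With three or more treatments, each inequality in (4) can be the only evidence of endogeneity.

**Theorem 2.** *Let $d_z\ge3$, $c^0\in\mathcal C$ and $0<\tau<\tau'<1$. There is a model (1) without covariates that satisfies (A1)–(A3), has a constant censoring time and horizons $\tau_1=\dots=\tau_{d-1}=\tau$ and $\tau_d=\tau'$, and has the following properties:*

- *$D=0$ on $[0,\tau]$, and (3) holds;*
- *inequality (4) fails for $c^0$ and holds for every other $c\in\mathcal C$.*

*If $d_w\ge d_z$, the model can be chosen to be identified.*

Taking for $c$ the indicator of a rectangle $I\times J$ gives the Fréchet bounds
$$\sum_{w\in I,\,z\in J}m_{wz}\le\int_0^1\min\Big\{\sum_{w\in I}r_w(v),\sum_{z\in J}s_z(v)\Big\}\,dv.\tag{5}$$

**Corollary 1.** *The bounds (5) can replace (4) in Theorem 1 if and only if $d_w=2$ or $d_z\le3$. In all other cases $|\mathcal C|\ge2^{(d_w-2)(d_z-3)}$.*

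For instance, when $d_w=3$ and $d_z=4$, exogeneity implies
$$m_{22}+m_{23}+m_{32}\ge\int_0^1\max\{0,\ r_2(v)-s_1(v),\ s_2(v)-r_1(v)\}\,dv,$$
which does not follow from (3) and (5).

## 3 The test statistics

### 3.1 Removing the trimming

We observe an i.i.d. sample of size $n$. CFV compute ranks $\hat V_i=\hat F_{T\mid X,Z}(Y_i\mid X_i,Z_i)$ from cellwise Kaplan–Meier estimators. They then form the Kaplan–Meier estimator $\hat F_{\hat V_T}$ of all pairs $(\hat V_i,\Delta_i)$, and its analogues within the cells of $(X,W,Z)$. Their statistic is $T_n^{KS}=\sqrt n\sup|\hat D|$, where
$$\hat D(v,x,w)=\sum_z\hat p(z\mid x,w)\hat F_{\hat V_T\mid X,W,Z}(v\mid x,w,z)-\hat F_{\hat V_T}(v).$$

They regard $\gamma>0$ as a requirement of the proofs and take $\gamma=0$ in their simulations, where follow-up is unbounded. To see what $\gamma=0$ does under finite follow-up, we first control the centering term.

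**Proposition 1.** *Take any data set with $K$ occupied cells of $(X,Z)$ and at most $b$ tied events at any time within a cell. Let $\hat R(v)=\#\{i:\hat V_i\ge v\}$. For every $v\in(0,1)$ with $\hat R(v)>0$,*
$$\big|\hat F_{\hat V_T}(v)-v\big|\le\frac{Kb\,\{1-\hat F_{\hat V_T}(v-)\}}{\hat R(v)}.$$

Under (A1) and (A2), the error is therefore $O_p(n^{-1})$ uniformly on any interval that ends below the longest horizon. CFV prove $o_p(n^{-1/2})$ below the shortest horizon, under smoothness conditions. The constant is sharp: for equal cells without censoring or ties, the bound equals $K/n$, which is the supremum of the error.

Now consider an example without covariates. Let $Z$ be uniform on $\{1,2\}$, let $V$ be an independent uniform variable on $[0,1]$, and let $W\in\{1,2\}$ satisfy
$$\mathbb P(W\ne Z\mid V=v,Z=z)=\tfrac14+\theta_z(1-2v),\qquad|\theta_z|\le0.05.$$
Put $T=V/\tau_Z$ with $\tau_1=0.8$ and $\tau_2=0.9$, and put $C=1$. In the bootstraps of CFV, we read a Kaplan–Meier quantile above the range of the estimator as $+\infty$.

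**Proposition 2.** *This is an identified model (1), and $Z$ is exogenous if and only if $\theta_1=\theta_2$. With $\gamma=0$ and either bootstrap of CFV, the rejection probability of $T_n^{KS}$ tends to one if $16\theta_1>9\theta_2$ and to zero if $16\theta_1<9\theta_2$.*

An exogenous treatment with $\theta_1=\theta_2>0$ is thus rejected in the limit. This case lies outside the stronger null hypothesis that the bootstraps impose. But an endogenous treatment with $\theta_1=0<\theta_2$ goes undetected, although $D\neq0$ throughout $(0,0.8]$.

### 3.2 Estimation

The difficulty is that each Kaplan–Meier curve is frozen after its last event. We minimize over its possible continuations instead.

Each treatment gets its own fixed cutoff $t_z$, with $\mathbb P(Y\ge t_z\mid Z=z)>0$ and $\sigma_z=F_z(t_z)>0$. Let $\hat p_{wz},\hat p_w,\hat q_z$ be empirical frequencies, and let $\hat F_{wz}$ be the Kaplan–Meier estimator of the law of $T$ in cell $(w,z)$. Then $\hat A_{wz}=\hat p_{wz}\hat F_{wz}$ estimates
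$$A_{wz}(t)=\mathbb P(T\le t,W=w,Z=z)=H_{wz}(F_z(t)).$$

Join the successive values of the vector $\hat A_{\cdot z}(t)$, $0\le t\le t_z$, by line segments. For $v\le\hat\sigma_z=\sum_w\hat A_{wz}(t_z)/\hat q_z$, let $\hat H_{\cdot z}(v)$ be the point of this path whose coordinates sum to $\hat q_zv$. Define completions of $\hat H$ from $(\hat\sigma_z)$ by (2), with estimates in place of population values. Our statistic is
$$T_n^{\rm co}=\sqrt n\,\max_x\ \min_{\tilde H}\ \max_w\sup_{0\le v\le1}\Big|\hat p_w^{-1}\sum_z\tilde H_{wz}(v)-v\Big|.$$

Interpolating a completion linearly between the ranks of all vertices of the paths cannot increase the objective. Hence $T_n^{\rm co}$ is computed by linear programs with $O(n)$ variables, and $\mathcal C$ never has to be enumerated.

For $v\le\hat\sigma=\min_z\hat\sigma_z$, the expression inside the absolute value does not depend on the completion. Call it $\tilde D(v,x,w)$. The counterpart of the trimmed statistic of CFV is
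$$T_n^{\rm tr}=\sqrt n\max_{x,w}\sup_{v\le\hat\sigma}|\tilde D(v,x,w)|\le T_n^{\rm co}.$$

## 4 Distribution of the test statistic

Resample the $n$ observations with replacement and mark the resulting estimates by a star. Let $\hat\kappa$ be the conditional $(1-\alpha)$-quantile of
$$\sqrt n\max_{x,w}\sup_{v\le\hat\sigma\wedge\hat\sigma^*}|\tilde D^*(v,x,w)-\tilde D(v,x,w)|.$$
We reject when $T_n^{\rm co}>\hat\kappa$. The bootstrap involves no linear program.

**Theorem 3.** *Assume (A1)–(A3).*

*(i) Under $H_0$, $T_n^{\rm co}-T_n^{\rm tr}\to0$ in probability and $\mathbb P(T_n^{\rm co}>\hat\kappa)\to\alpha$.*

*(ii) If for some $x$ there is no exogenous completion of $H$ from $(\sigma_z)$, then $\mathbb P(T_n^{\rm co}>\hat\kappa)\to1$. This is the case for every incompatible law once all $\sigma_z$ are close enough to $\tau_z$.*

The additional power comes at no asymptotic cost. Both statistics have the same critical value and the same limiting size, and the new test rejects whenever the trimmed one does. If $Y$ has an atom at each $e_z$, as with a fixed follow-up period, we may take $t_z=e_z$. A single test is then consistent against all incompatible laws that satisfy (A3).

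## 5 Conclusion and future research

Past the shortest horizon, exogeneity leaves exactly the restrictions (3) and (4). They can be tested by one linear program for each covariate value.

Theorem 3 is a pointwise asymptotic result. Its assumption (A3) excludes one-sided noncompliance and null distributions with vanishing cell densities. The finite-sample test in the proof of Theorem 1 covers these cases, but it is conservative and not designed for computation. An asymptotically exact calibration for them remains open. We have run no simulations and draw no conclusion about the empirical findings of CFV.

# Appendices

Completions are 1-Lipschitz, so every sequence of them has a uniformly convergent subsequence. For laws of the observed data, $\|P-Q\|$ denotes the largest difference on events of the form $\{Y\le y,\Delta=\delta,X=x,W=w,Z=z\}$.

By linear programming duality, $\pi$ is $c$-optimal if and only if there are potentials with $\xi_w+\zeta_z\ge c_{wz}$ everywhere and equality on the support of $\pi$. Optimality therefore depends only on the support and passes to smaller supports. We write $\mathcal S(c)$ for the family of supports of $c$-optimal matrices.

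## A Technical lemmas

**Lemma 1.** *Let $P$ be generated under (A1) and (A2).*

*(i) $P$ is compatible if and only if, for every $x$, $H$ has an exogenous completion from $(\tau_z)$.*

*(ii) If the $P_k$ are compatible and $\|P_k-P\|\to0$, then $P$ is compatible.*

*Proof.* Let $N_{wz}(t)=\mathbb P(Y\le t,\Delta=1,W=w,Z=z)$ and $R_z(t)=\mathbb P(Y\ge t,Z=z)$. By (A2), for $t<e_z$,
$$1-F_z(t)=\exp\Big(-\sum_w\int_0^t\frac{dN_{wz}}{R_z}\Big),\qquad A_{wz}(t)=q_z\int_0^t(1-F_z)\frac{dN_{wz}}{R_z}.\tag{6}$$
By continuity, $P$ determines $\tau_z$ and $H_{wz}$ on $[0,\tau_z]$. Any distribution that generates $P$ and satisfies $H_0$ thus supplies an exogenous completion.

Conversely, draw $(\tilde V,W,Z)$ from an exogenous completion. Put $\tilde T=F_Z^{-1}(\tilde V)$ if $\tilde V\le\tau_Z$, and $\tilde T=e_Z+\tilde V-\tau_Z$ otherwise. Draw $C$ independently given $(X,Z)$ from its original law. If $\tau_z<1$, then $C\le e_z$ almost surely given $Z=z$, so the observed law is $P$. The conditional rank of $\tilde T$ is $\tilde V$, so $H_0$ holds. This proves (i).

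For (ii), let $H^k$ belong to a distribution that satisfies $H_0$ and generates $P_k$. Pass to a subsequence along which $H^k\to\tilde H$ uniformly. For $t<e_z$ we have $R_z(t)>0$, and integration by parts in (6) gives $F_z^k(t)\to F_z(t)$ and $A^k_{wz}(t)\to A_{wz}(t)$. Hence $\tilde H_{wz}(F_z(t))=H_{wz}(F_z(t))$, and $\tilde H$ is an exogenous completion from $(\tau_z)$. ∎

**Lemma 2.** *The set $\mathcal C$ is finite. Every $c\in L$ can be written as $\sum_k\lambda_kc_k$ with $c_k\in\mathcal C$, $\lambda_k\ge0$ and $\Phi_c=\sum_k\lambda_k\Phi_{c_k}$.*

*Proof.* A rigid $c$ is determined by $\mathcal S(c)$, which gives finiteness.

For $E\in\mathcal S(c)$, consider the pairs $(\pi,\pi')$ of nonnegative matrices with equal margins and $\pi$ supported in $E$. They form a polyhedral cone. Let $(\pi_j,\pi_j')$ be a finite list of generators of all these cones. Then
$$\mathcal K(c)=\{c'\in L:\langle c',\pi_j-\pi_j'\rangle\ge0\text{ for all }j\}.$$

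This cone contains no line. Indeed, if $\pm c'\in\mathcal K(c)$, a $c$-optimal matrix both maximizes and minimizes $\langle c',\cdot\rangle$ for its margins. So $\langle c',\cdot\rangle$ is constant on the nonnegative matrices with the margins of the all-ones matrix, which forces $c'=0$. Hence $c$ is a nonnegative combination of unit vectors $c_k$ on extreme rays of $\mathcal K(c)$.

Let $c'\in\mathcal K(c_k)\subseteq\mathcal K(c)$. If $\langle c_k,\pi_j-\pi_j'\rangle=0$, then both matrices are $c_k$-optimal and hence $c'$-optimal, so $\langle c',\pi_j-\pi_j'\rangle=0$. It follows that $c_k-\varepsilon c'\in\mathcal K(c)$ for small $\varepsilon>0$. By extremality, $c'$ is a nonnegative multiple of $c_k$, so $c_k$ is rigid.

Finally, a $c$-optimal matrix is optimal for every $c_k$, which gives the identity for $\Phi_c$. ∎

**Lemma 3.** *Let $E$ be a nonempty set of entries that misses some row $w_0$ and some column $z_0$. Suppose that any two entries of $E$ are joined by a chain in $E$ whose consecutive entries share a row or a column. Then the projection of $-1_E$ on $L$ is a positive multiple of a rigid matrix.*

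*Proof.* Modulo additive matrices, every matrix has a unique representative that vanishes on row $w_0$ and column $z_0$. In particular, the projection of $c=-1_E$ is nonzero. Let $c'$ be such a representative of an element of $\mathcal K(c)$.

The complement of $E$ belongs to $\mathcal S(c)$, and hence to $\mathcal S(c')$. The corresponding potentials for $c'$ satisfy $\xi_w+\zeta_z=0$ on row $w_0$ and column $z_0$, and therefore everywhere. So $c'=0$ off $E$ and $c'\le0$ on $E$.

Suppose that $(w,z)$ and $(w,z')$ lie in $E$. The indicator matrices of $\{(w,z),(w_0,z')\}$ and $\{(w,z'),(w_0,z)\}$ have equal margins and are both $c$-optimal. Hence $c'_{wz}=c'_{wz'}$. The same argument applies within a column. Thus $c'$ is constant on $E$, and $c'=\lambda c$ with $\lambda\ge0$. ∎

The rank condition in the next lemma is the one that Beyhum et al. (2022) use for local identification. A standard continuation argument makes the conclusion global.

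**Lemma 4.** *In model (1) without covariates, let $f_{wz}(u)$ be the joint density of $(U,W,Z)$. If the matrix $f(u)$ is continuous, positive and of rank $d_z$ for every $u\in[0,1]$, then the model is identified.*

*Proof.* Let $T=\varphi'(Z,U')$ be another representation. Define $g_z(u)\in[0,1]$ by
$$\mathbb P(U\le g_z(u)\mid Z=z)=\mathbb P(U'\le u\mid Z=z).$$
Then $g_z$ is continuous and $g_z(0)=0$. Given $Z=z$, the two events are lower level sets of $T$ with equal probability, so they agree almost surely.

Put $\Theta(y)=\sum_z\int_0^{y_z}f_{\cdot z}(u)\,du$. Both $U$ and $U'$ are uniform and independent of $W$, so $\Theta(g(u))=\Theta(u,\dots,u)$. By the rank condition, $\Theta$ is injective near every point of the diagonal. The set $\{u:g(u)=(u,\dots,u)\}$ is therefore open and closed in $[0,1]$, and it contains $0$. Hence $U'=U$ almost surely and $\varphi'=\varphi$ almost everywhere. ∎

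**Lemma 5.** *Assume (A1)–(A3), and let $a_{wz}(v)=(\hat A_{wz}-A_{wz})(F_z^{-1}(v\wedge\sigma_z))$. Uniformly in $v\le\hat\sigma_z$,*
$$\hat H_{wz}(v)-H_{wz}(v)=a_{wz}(v)-\frac{h_{wz}(v)}{q_z}\Big\{\sum_{w'}a_{w'z}(v)-v(\hat q_z-q_z)\Big\}+o_p(n^{-1/2}).$$
*The same holds with all estimates replaced by their bootstrap versions.*

*Proof.* By (A2) and (A3), every cell has a positive probability of being at risk at $t_z$. The standard theory of the Kaplan–Meier estimator therefore applies (van der Vaart and Wellner, 1996, Example 3.9.31 and Theorem 3.9.11). The process $\sqrt n(\hat A-A,\hat p-p)$ converges weakly, uniformly in $t\le t_z$, to a centered Gaussian process whose paths are continuous functions of $F_z(t)$. Given the data, $\sqrt n(\hat A^*-\hat A,\hat p^*-\hat p)$ converges weakly in probability to the same limit.

The point $\hat H_{\cdot z}(v)$ lies between $\hat A_{\cdot z}(t-)$ and $\hat A_{\cdot z}(t)$ for some $t\le t_z$. With $u=F_z(t)$, asymptotic equicontinuity gives, uniformly in $v$,
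$$\hat H_{wz}(v)=H_{wz}(u)+a_{wz}(u)+o_p(n^{-1/2}).$$
Summing over $w$ yields
$$q_z(u-v)=v(\hat q_z-q_z)-\sum_wa_{wz}(u)+o_p(n^{-1/2}),$$
so $u-v=O_p(n^{-1/2})$. Hence $a_{wz}(u)=a_{wz}(v)+o_p(n^{-1/2})$. By uniform continuity of $h_{wz}$, also $H_{wz}(u)-H_{wz}(v)=h_{wz}(v)(u-v)+o_p(n^{-1/2})$. Substitution gives the expansion. The bootstrap proof is identical. ∎

## B Main proofs

### B.1 Proof of Theorem 1

*Equivalence of (a) and (b).* Let $\tilde h$ be the derivative of an exogenous completion from $(\tau_z)$. Replacing every $\tilde h_{wz}$ on $(\tau_d,1]$ by its average over that interval preserves all constraints. We may thus assume that $\tilde h_{wd}=h^\circ_{wd}$. Then $\pi=(\tilde h_{wz}-h^\circ_{wz})_{z<d}$ satisfies, almost everywhere,
$$\pi(v)\ge0,\qquad\pi(v)\text{ has margins }r(v)\text{ and }s(v),\tag{7}$$
and $\int_0^1\pi=m$. Conversely, column $z$ of any such $\pi$ vanishes for $v\le\tau_z$, so adding $\pi$ to $h^\circ$ gives an exogenous completion. By Lemma 1(i), compatibility is equivalent to the existence of such a $\pi$ for every $x$. This implies (3) and (4).

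Now assume (3), and let $\mathcal M$ be the set of integrals of measurable functions that satisfy (7). These functions form a nonempty, convex, closed and bounded subset of $L^2$. Hence $\mathcal M$ is convex and compact, and it lies in $m+L$.

Its support function is $c\mapsto\int_0^1\Phi_c(r,s)\,dv$. Indeed, an optimal matrix can be selected measurably by taking the first feasible and optimal one among the finitely many basic solutions.

If $m\notin\mathcal M$, separation gives $c\in L$ with $\langle c,m\rangle>\int_0^1\Phi_c(r,s)\,dv$. By Lemma 2, some rigid matrix then violates (4).

*Equivalence of (a) and (c).* At a compatible law, every level $\alpha$ test rejects with probability at most $\alpha$. For the converse, let $P_n$ be the empirical law. Place the cells one after another on the real line and apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). This gives
$$\mathbb P(\|P_n-P\|>2\varepsilon)\le2e^{-2n\varepsilon^2}.$$
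Reject when $P_n$ is at distance more than $\{2\log(2/\alpha)/n\}^{1/2}$ from the set of compatible laws. This test has level $\alpha$ for every $n$. By Lemma 1(ii), an incompatible $P$ is at a positive distance from that set, so the power at $P$ tends to one. ∎

### B.2 Proof of Theorem 2

*A path of margins.* Let $E_1,\dots,E_k$ be the maximal elements of $\mathcal S(c^0)$. They cover all entries, since a matrix with one nonzero entry is optimal. Each $E_j$ meets every row and column, since otherwise a potential could be lowered until another entry became tight.

Let $\bar s$ be the uniform probability vector of length $d-1$. Choose $\pi^j\ge0$ with support $E_j$ and column sums $\bar s$. Its row sums form a positive probability vector $\rho^j$. Let $\bar\rho$ be the average of the $\rho^j$.

Choose continuous functions $\chi_j:[0,1]\to[0,1]$ with equal integrals and disjoint compact supports in $(\tau,\tau')$, each equal to one on some interval. Put
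$$\rho(u)=\bar\rho+\sum_j\chi_j(u)(\rho^j-\bar\rho).$$
This path is positive, has mean $\bar\rho$, and equals $\bar\rho$ outside $(\tau,\tau')$.

*A matrix that violates one inequality.* Select measurably a $c^0$-optimal $\pi(u)$ with margins $\rho(u)$ and $\bar s$, taking $\pi(u)=\pi^j$ where $\chi_j(u)=1$. Define
$$\mu^0=\frac1{1-\tau}\int_\tau^1\pi(u)\,du,\qquad\phi(c)=\frac1{1-\tau}\int_\tau^1\Phi_c(\rho(u),\bar s)\,du.$$
The matrix $\mu^0$ is positive and has margins $\bar\rho$ and $\bar s$. Moreover $\langle c,\mu^0\rangle\le\phi(c)$, with equality for $c=c^0$. Equality for some $c\in\mathcal C$ forces every $E_j$ into $\mathcal S(c)$, so $c=c^0$ by rigidity.

Consider the set of positive $\mu\in\mu^0+L$ such that
$$\langle c^0,\mu\rangle>\phi(c^0),\qquad\langle c,\mu\rangle<\phi(c)\quad\text{for }c\in\mathcal C\setminus\{c^0\}.\tag{8}$$
It is relatively open, and it contains $\mu^0+\delta c^0$ for small $\delta>0$. Pick $\mu$ in this set.

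If $d_w\ge d$, we also require the last $d_w-1$ rows of $\mu$ to have rank $d-1$. This is possible because, on $\mu^0+L$, these rows are constrained only by their positive sums. Some choice of them has full rank, so rank deficiency defines a proper algebraic subset.

*The model.* For a positive probability vector $p$ and $0<\varepsilon<\min_wp_w$, give $(U,W,Z)$ the density
$$f_{wz}(u)=\varepsilon\,\frac{\rho_w(u)}{\bar\rho_w}\,\mu_{wz}\quad(z<d),\qquad f_{wd}(u)=p_w-\varepsilon\rho_w(u).$$
Put $T=U/\tau_Z$, with the $\tau_z$ of the statement, and $C=1$. The row sums of $f(u)$ are $p$, so $U$ is uniform and independent of $W$. Since $f$ is continuous and positive, (A3) holds.

Column $d$ has constant sum $q_d=1-\varepsilon$. For $u\le\tau$, column $z<d$ has sum $\varepsilon\bar s_z=q_z$. Hence $V_T=U$ whenever $Z=d$ or $U\le\tau$, and $V_T>\tau$ whenever $U>\tau$. The horizons are thus as stated, and $D=0$ on $[0,\tau]$. Since $f_{wd}$ is constant on $[\tau',1]$, we find
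$$r(v)=\varepsilon\rho(v)1(v>\tau),\qquad s(v)=\varepsilon\bar s\,1(v>\tau),\qquad m=\varepsilon(1-\tau)\mu.$$
So (3) holds, and (4) reads $\langle c,\mu\rangle\le\phi(c)$. The claim about (4) now follows from (8).

*Identification.* Let $d_w\ge d$. The column space of $f(u)$ is spanned by $p$ and the columns of $\operatorname{diag}(\rho_w(u)/\bar\rho_w)\mu$. If $p$ is replaced by $(1,0,\dots,0)$, these vectors have rank $d$ for every $u$. By compactness, the same is true for a positive $p$ close to that vector. With this choice, Lemma 4 applies. ∎

### B.3 Proof of Corollary 1

The case $d_z=2$ is trivial. If $d_z=3$, then modulo additive matrices $c$ has a first column $g\ge0$ and a zero second column. It is the integral over $y>0$ of the indicators of the rectangles $\{w:g_w>y\}\times\{1\}$. Filling the first column from the rows in decreasing order of $g_w$ is optimal for all these indicators at once. Hence (5) implies (4). The case $d_w=2$ is symmetric.

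Now let $d_w\ge3$ and $d_z\ge4$, and represent matrices so that the first row and column vanish. Every nontrivial bound in (5) then comes from a matrix $\pm1_{I\times J}$. It is one of the inequalities (4) by Lemma 3, because $1_{I\times J}$ and $-1_{I\times J^c}$ differ by an additive matrix.

The set $\{(2,2),(2,3),(3,2)\}$ satisfies Lemma 3 and is not a rectangle. Theorem 2 therefore gives an incompatible law that satisfies (3) and (5). When $d_w=3$ and $d_z=4$, the max-flow min-cut theorem turns its inequality into the one displayed after the corollary.

Finally, Lemma 3 applies to every $E$ that misses the first row and column and contains the rest of the second row and column. There are $2^{(d_w-2)(d_z-3)}$ such sets, and they give distinct rigid matrices. ∎

### B.4 Proof of Proposition 1

Fix a cell $j$. Let $0=v_0<v_1<\dots<v_k$ be the successive values of its Kaplan–Meier distribution function. Let $b_l\le b$ and $n_l$ be the numbers of events and of individuals at risk at its $l$th event time. Then
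$$n_l(v_l-v_{l-1})=b_l(1-v_{l-1}).\tag{9}$$
Let $\hat N_j(u)$ count the uncensored ranks in the cell that are at most $u$, and let $\hat R_j(u)$ count all its ranks that are at least $u$. Then $\hat R_j=n_l$ on $(v_{l-1},v_l]$ and $\hat R_j=0$ beyond $v_k$. For $u<1$, put
$$M_j(u)=\int_{(0,u]}\frac{d\hat N_j(y)}{1-y}-\int_0^u\frac{\hat R_j(y)}{(1-y)^2}\,dy.$$

By (9), the increment of $M_j$ over each complete interval $(v_{l-1},v_l]$ is exactly zero. For $u\in[v_{l-1},v_l)$ we therefore have
$$M_j(u)=-\frac{n_l(u-v_{l-1})}{(1-u)(1-v_{l-1})}\in\Big[-\frac b{1-u},\,0\Big],$$
and $M_j=0$ from $v_k$ on. So on $[0,v]$, the sum $M=\sum_jM_j$ takes values in $[-Kb/(1-v),0]$.

Write $\hat S=1-\hat F_{\hat V_T}$ and $g(u)=\hat S(u-)/\hat R(u)$. The function $g$ is left-continuous. It is nondecreasing, because at each point $\hat R$ drops by at least the number of events there. The product rule gives the Duhamel equation (Gill and Johansen, 1990)
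$$\frac{\hat S(v)}{1-v}-1=-\int_{(0,v]}g\,dM=-\int_0^{g(v)}M\big(\{u\in(0,v]:g(u)>y\}\big)\,dy.$$
Each set on the right is an interval $(a,v]$, and $|M(v)-M(a)|\le Kb/(1-v)$. Multiplying by $1-v$ completes the proof. ∎

### B.5 Proof of Proposition 2

Here $V_T=V$ and $W$ is uniform. With $\psi(v)=v(1-v)$,
$$\mathbb P(V\le v,Z=z\mid W=w)=\begin{cases}\frac34v-\theta_z\psi(v)&w=z,\\[2pt]\frac14v+\theta_z\psi(v)&w\ne z.\end{cases}\tag{10}$$
So $H_0$ holds exactly when $\theta_1=\theta_2$.

The maps $g_z(v)=v-4\theta_z\psi(v)$ are increasing diffeomorphisms of $[0,1]$. By (10) with $v_z=g_z^{-1}(y)$,
$$\mathbb P(g_Z(V)\le y\mid W=1)-\mathbb P(g_Z(V)\le y\mid W=2)=\tfrac12\{g_1(v_1)-g_2(v_2)\}=0.$$
Taking for $U$ the probability integral transform of $g_Z(V)$ gives a model (1). It is identified by Lemma 4, because $\mathbb P(W\ne Z\mid V,Z)<1/2$.

Since $C$ is constant, the Kaplan–Meier estimators within cells are empirical distribution functions stopped at the horizon. Proposition 1 gives $\hat F_{\hat V_T}(v)\to v\wedge0.9$ uniformly. Indeed, up to the largest estimated rank a fixed fraction of the sample is at risk, and afterwards the estimator is constant. By the Glivenko–Cantelli theorem, $\hat D$ converges uniformly in probability to
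$$D_\infty(v,w)=\sum_z\mathbb P(V\le v\wedge\tau_z,Z=z\mid W=w)-v\wedge0.9.$$

On $[0,0.8]$ we have $|D_\infty|\le0.025$. On $[0.8,0.9]$,
$$D_\infty(v,1)=-\tfrac34(v-0.8)-0.16\,\theta_1+\theta_2\psi(v),\qquad|D_\infty(v,2)|\le0.041.$$
The first function is decreasing and ends at or below $-0.0625$. Beyond $0.9$, $D_\infty$ is constant. Hence
$$n^{-1/2}T_n^{KS}\to0.075+0.16\,\theta_1-0.09\,\theta_2.$$

Both bootstraps keep $(W_i,Z_i)$ and return $C_i^*=1$. They draw $(Y_i^*,\Delta_i^*)$ from the observations with treatment $Z_i$, regardless of $W_i$. The largest tie among bootstrap events has size $o_p(n)$, so Proposition 1 still applies. The preceding calculation then holds with $\theta_1=\theta_2=0$, and the bootstrap statistic divided by $\sqrt n$ tends to $0.075$. The bootstrap $p$-value thus tends to zero if $16\theta_1>9\theta_2$, and to one if $16\theta_1<9\theta_2$. ∎

### B.6 Proof of Theorem 3

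*The trimmed statistic.* By Lemma 5, $\sqrt n(\tilde D-D)$ is, up to $o_p(1)$, a fixed bounded linear function of $\sqrt n(\hat A-A,\hat p-p)$. Subtracting the two expansions in that lemma shows that $\sqrt n(\tilde D^*-\tilde D)$ is, up to $o_p(1)$, the same function of $\sqrt n(\hat A^*-\hat A,\hat p^*-\hat p)$. Both have the same continuous centered Gaussian limit $\mathbb G$, and $\hat\sigma$ and $\hat\sigma^*$ tend to $\sigma=\min_z\sigma_z$.

The bootstrap statistic therefore converges conditionally in law to $\max_{x,w}\sup_{v\le\sigma}|\mathbb G|$, whether or not $H_0$ holds. In particular, $\hat\kappa=O_p(1)$. Under $H_0$, $T_n^{\rm tr}$ has the same limit.

The Kaplan–Meier limits in different cells are independent of each other and of the limit of the frequencies. The one for cell $(w,z)$ enters $\mathbb G(v,x,w)$ with the nonzero coefficient $p_{wz}\{1-h_{wz}(v)/q_z\}/p_w$. So $\mathbb G$ is nondegenerate. The supremum norm of a nondegenerate continuous centered Gaussian process has a continuous distribution (Tsirelson, 1975). It now suffices for (i) to show that $T_n^{\rm co}\le T_n^{\rm tr}+o_p(1)$ under $H_0$.

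*A nearly optimal completion.* Fix $x$. Let $\eta_{wz}=\hat H_{wz}-H_{wz}$ on $[0,\hat\sigma_z]$, and extend it linearly to the value $\eta_{wz}(1)=\hat p_{wz}-p_{wz}$. Since $\sigma_z<1$, its slope beyond $\hat\sigma_z$ is $O_p(n^{-1/2})$. Also $\sum_w\eta_{wz}(v)=v(\hat q_z-q_z)$ on $[0,1]$. Under $H_0$,
$$Q_w(v):=\sum_z(H_{wz}+\eta_{wz})(v)-\hat p_wv=\sum_z\{\eta_{wz}(v)-v\eta_{wz}(1)\}.$$
We have $\sum_wQ_w=0$ and $Q_w(1)=0$. By Lemma 5, $\sqrt nQ_w$ is bounded in probability and asymptotically equicontinuous.

Fix an integer $k$ and let $v_j=\hat\sigma+j(1-\hat\sigma)/k$. Let $B_w$ vanish on $[0,\hat\sigma]$, equal $Q_w$ at $v_1,\dots,v_k$, and be linear between consecutive $v_j$. Choose $z_0$ with $\hat\sigma_{z_0}=\hat\sigma$, and put
$$\tilde H_{wz}=H_{wz}+\eta_{wz}-1(z=z_0)B_w.$$
This family satisfies the sample version of (2). Beyond $\hat\sigma_z$ its slopes are $h_{wz}+O_p(kn^{-1/2})$. By (A3), it is therefore a completion with probability tending to one.

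Its discrepancy is $(Q_w-B_w)/\hat p_w$, which equals $\tilde D$ on $[0,\hat\sigma]$. On $[\hat\sigma,1]$, the function $B_w$ differs by at most $|Q_w(\hat\sigma)|$ from the linear interpolant of $Q_w$ at $v_0,\dots,v_k$. Writing $\omega$ for the modulus of continuity, we obtain on that interval
$$|Q_w-B_w|\le|Q_w(\hat\sigma)|+\omega(Q_w,1/k).$$
Consequently, with probability tending to one,
$$T_n^{\rm co}\le T_n^{\rm tr}+\max_{x,w}\hat p_w^{-1}\sqrt n\,\omega(Q_w,1/k).$$
Letting first $n$ and then $k$ tend to infinity proves (i).

*Consistency.* Almost surely, $\hat p\to p$, $\hat\sigma_z\to\sigma_z$, and $\hat H_{wz}-H_{wz}\to0$ uniformly on $[0,\hat\sigma_z]$. Suppose that $n^{-1/2}T_n^{\rm co}\to0$ along a subsequence on such a sample path. A further subsequence of the minimizing completions then converges, for every $x$, to an exogenous completion from $(\sigma_z)$. Under the hypothesis of (ii) this is impossible. So $\liminf n^{-1/2}T_n^{\rm co}>0$ almost surely, while $\hat\kappa=O_p(1)$, and the power tends to one.

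Finally, suppose that exogenous completions exist, for every $x$, from levels arbitrarily close to $(\tau_z)$. A subsequential limit of them is an exogenous completion from $(\tau_z)$, so the law is compatible by Lemma 1(i). This proves the last assertion. ∎
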